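# A Short Proof That ANCGDA Finds Second-Order Stationary Points in Generalized-Smooth Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated negative curvature gradient descent ascent (ANCGDA) is a gradient method for nonconvex-strongly-concave minimax problems under generalized smoothness. Its main theorem asserts that it visits an approximate second-order stationary point within $\mathcal O(\epsilon^{-1.75}\log n)$ iterations. We give a short, self-contained proof. A single identity replaces the spectral case analysis of the descent phase. A factorization of the momentum recurrence reduces the curvature search to an ordinary power iteration. We keep the outer iteration and its parameters. The printed inner-loop parameters need two corrections, which we justify by counterexamples, and we recover the claimed gradient complexity with its single factor $\log n$.

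## 1 Introduction

Adversarial and robust learning lead to problems of the form

$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^d} f(x,y), \tag{1}$$

where $f$ is strongly concave in $y$ and may be nonconvex in $x$. Solving (1) means minimizing the primal function $\Phi(x)=\max_y f(x,y)$.

Gradient descent ascent finds points where $\nabla\Phi$ is small (Lin et al., 2020), but these may be saddle points. Luo et al. (2022) and Yang et al. (2023) obtained second-order guarantees when the derivatives of $f$ are globally Lipschitz. The paper that introduced ANCGDA, cited here as [S], lets the Lipschitz constants grow with the gradient. Its main result, [S, Theorem 4.3], is argued over five appendices and about twenty lemmas.

**Contributions.** We reprove that theorem without using any lemma of [S] or any outside convergence theorem.

- **Descent follows from one identity.** We apply the trapezoidal rule between consecutive query points. No eigenvalues or cases are needed.
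- **The curvature search is a power iteration.** After factoring the recurrence, we split the spectrum once and use the triangle inequality. This controls the last iterate, which is the one the algorithm uses.
- **The inner loop is analyzed in full.** An inner-loop length independent of $n$ is not enough for the printed algorithm (Appendix F). We prove two repaired statements. One keeps the algorithm and lengthens the inner loop. The other keeps the claimed complexity by rescheduling the inner calls.

Table 1: Comparison of the two proofs.

| Step | [S] | This paper |
|---|---|---|
| Descent | Two gradient regimes, a diagonalized model, two classes of eigenvalues | One potential and one identity |
| Negative curvature | Worst-case configurations, closed-form solutions, two spectral splittings | One factorization and one splitting |
| Value at the averaged point | Not treated | Summation by parts |
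| Inner convergence | Cited | Proved |

## 2 Related Work

**Accelerated nonconvex optimization.** The restart rule and averaged point of ANCGDA come from Li & Lin (2022), as does the telescoping bound on the gradient at that point. Marumo & Takeda (2022) introduced the trapezoidal inequality into this subject, and our potential is a relative of theirs. Their descent proof also uses gradients at the non-extrapolated iterates, a Jensen-type inequality and a quartic remainder. Working at the query points removes all three. Marumo & Takeda (2023) give a short descent proof for a heavy-ball method, which needs function values to choose its restart point. The restart-free methods of Hermant et al. (2026) and Ushiyama & Sato (2026) have first-order guarantees.

**Negative curvature.** Finding negative curvature from gradient differences is due to Xu et al. (2018) and Allen-Zhu & Li (2018). ANCGDA uses the renormalized version of Zhang & Li (2021). That paper and Jin et al. (2018) already work with the characteristic roots of the momentum recurrence. Noisy power iterations are studied by Hardt & Price (2014), and with momentum by Aguié et al. (2026).

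**Generalized smoothness.** The first-order condition goes back to Zhang et al. (2019). We take from Li et al. (2023) the idea of bounding gradients through function values along the trajectory. Cao et al. (2025) study saddle escape for minimization in this setting. For minimax problems, Xian et al. (2024) and Gao & Liu (2026) prove first-order results. We know of no proof of the ANCGDA theorem other than that of [S].

## 3 Preliminaries

Norms are Euclidean or operator norms, and $\mathcal B(x,R)$ is a closed ball. Throughout, $f$ is $C^2$ and $u=(x,y)$. The following definitions are those of [S].

**Definition 3.1.** *The function $f$ is generalized smooth if, for $\|u-u'\|\le R_l$ and $\bullet\in\{x,y\}$,*

$$\|\nabla_\bullet f(u)-\nabla_\bullet f(u')\|\le(l_{\bullet,0}+l_{\bullet,1}\|\nabla_\bullet f(u)\|)\,\|u-u'\|.$$

**Definition 3.2.** *It has a generalized Lipschitz Hessian if, for $\|u-u'\|\le R_\rho$ and $\bullet\in\{x,y\}$,*

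$$\begin{aligned}
\|\nabla^2_{\bullet\bullet}f(u)-\nabla^2_{\bullet\bullet}f(u')\|&\le(\rho_{\bullet,0}+\rho_{\bullet,1}\|\nabla_\bullet f(u)\|)\,\|u-u'\|,\\
\|\nabla^2_{xy}f(u)-\nabla^2_{xy}f(u')\|&\le\big(\rho_{xy,0}+\rho_{xy,1}\min\{\|\nabla_xf(u)\|,\|\nabla_yf(u)\|\}\big)\,\|u-u'\|.
\end{aligned}$$

**Definition 3.3.** *A point $x$ is $(\epsilon,\sqrt\epsilon)$-second-order stationary if $\|\nabla\Phi(x)\|\le c_1\epsilon$ and $\lambda_{\min}(\nabla^2\Phi(x))\ge-c_2\sqrt\epsilon$, for constants $c_1,c_2>0$.*

## 4 Theoretical Analysis

### 4.1 Main Challenges

Momentum makes $\Phi$ non-monotone, while the smoothness constants are bounded only near a sublevel set. Our potential handles both problems, because it bounds the function value and the velocity together.

Three further points need arguments that [S] does not supply.

- The jump starts from an averaged point, where $\Phi$ may have increased.
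- The jump uses the last iterate of the curvature search, whereas [S, Lemma D.2] only produces some good iterate.
- The algorithm does not choose the sign of the jump, although [S, Lemma D.3] assumes it may.

### 4.2 Algorithm Design

Let $(x_{\rm in},y_{\rm in})$ be the initial point. The inner solver, AGD on a function $h$, starts from $y^{-1}=y^0$ and iterates

$$\tilde y^i=y^i+\tfrac{\sqrt\kappa-1}{\sqrt\kappa+1}(y^i-y^{i-1}),\qquad y^{i+1}=\tilde y^i-\nabla h(\tilde y^i)/L_y,\qquad \kappa=L_y/\mu .$$

A *query* at $z$ runs $D$ steps of AGD on $-f(z,\cdot)$ from the stored $y$. It stores the output as the new $y$ and returns $g(z)=\nabla_xf(z,y)$. We group the iterations of [S, Algorithm 1] into rounds and restart the index in each epoch. Put $\beta=1-\theta$.

**Algorithm 1** (one round of ANCGDA, from $x_0=z_0$ and $v_0=0$).

1. *Descent epoch.* For $k=0,\dots,K-1$, set
$$x_{k+1}=z_k-\eta g(z_k),\qquad v_{k+1}=x_{k+1}-x_k,\qquad z_{k+1}=x_{k+1}+\beta v_{k+1}.$$
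As soon as $(k+1)\sum_{j\le k+1}\|v_j\|^2>B^2$, *restart*: begin the next round at $x_{k+1}$.
2. *Averaging.* Let $m$ minimize $\|v_m\|$ over $\lceil K/2\rceil<m\le K$, and put $\hat z=\frac1m\sum_{k<m}z_k$. Query $\hat z$ with $\hat D\ge D$ inner steps, without storing the output $\hat y$. Put $\zeta=\nabla_xf(\hat z,\hat y)$.
3. *Curvature epoch.* Draw $\xi$ uniformly from $\mathcal B(0,r)$ and put $x_0=z_0=\hat z+\xi$. For $k=0,\dots,\mathscr T-1$, set
$$x_{k+1}=z_k-\eta(g(z_k)-\zeta),\qquad z_{k+1}=x_{k+1}+\beta(x_{k+1}-x_k).$$
After each step, multiply both $x_{k+1}-\hat z$ and $z_{k+1}-\hat z$ by $r/\|z_{k+1}-\hat z\|$, unless the denominator vanishes.
4. *Jump.* Let $\hat e$ be the unit vector along $x_{\mathscr T}-\hat z$ (any unit vector if this is zero). Begin the next round at $\hat z-\frac B4\hat e$.

We have read the test "$\zeta=0$" in [S] as a flag for the type of epoch. We have also corrected two misprints: the summation index in its Line 13, and the interchange of $\theta_y$ and $1-\theta_y$ in its (38).

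### 4.3 Main Results

**Assumption 4.1.** *The function $f$ satisfies Definitions 3.1 and 3.2, each $f(x,\cdot)$ is $\mu$-strongly concave, and $\Phi^*=\inf\Phi$ is finite.*

Let $y^*(x)$ be the maximizer of $f(x,\cdot)$. Let $M$ bound $\|\nabla^2_{xy}f\|$ on the graph of $y^*$; the value $M=l_{y,0}$ always works. With $c_y=1+l_{y,0}/\mu$, put $l_{\Phi,i}=c_yl_{x,i}$ and $\rho_{\Phi,1}=c_y\rho_{x,1}$. Take any positive

$$\rho_{\Phi,0}\ge c_y\big(\rho_{x,0}+2\rho_{xy,0}M/\mu+\rho_{y,0}M^2/\mu^2\big).$$

The formula for $\rho_{\Phi,0}$ in [S] satisfies this inequality.

**Lemma 4.2.** *The function $\Phi$ is $C^2$ and $\|\nabla^2\Phi\|\le l_{\Phi,0}+l_{\Phi,1}\|\nabla\Phi\|$. For $\|x-x'\|\le R_\rho/c_y$,*

$$\|\nabla^2\Phi(x)-\nabla^2\Phi(x')\|\le(\rho_{\Phi,0}+\rho_{\Phi,1}\|\nabla\Phi(x)\|)\,\|x-x'\|.$$

**Outer parameters.** Let $\Delta_\Phi=\Phi(x_{\rm in})-\Phi^*$. For $G>0$, put

$$L=l_{\Phi,0}+2l_{\Phi,1}G,\qquad\rho=\rho_{\Phi,0}+2\rho_{\Phi,1}G,\qquad R=G/L,\qquad F=G^2/(2L).$$

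Choose $G$ so that $F\ge\Delta_\Phi$, as [S, (5)] does. Let $\delta\in(0,1]$, $0<\eta\le1/(4L)$ and $0<\epsilon\le\min\{L^2/(16\rho),\,4G^2\rho/L^2\}$. Set

$$B=\sqrt{\epsilon/\rho},\qquad\theta=(\eta^2\rho\epsilon)^{1/4},\qquad K=\lceil1/\theta\rceil,\qquad N=\max\{1,\Delta_\Phi/(\epsilon B)\},$$

$$\delta_0=\frac{\delta}{384N},\qquad\alpha=\delta_0\sqrt{\frac\pi n},\qquad r_0=\frac{\alpha\eta\epsilon}{16},\qquad\mathscr T=\Big\lceil\frac{16}\theta\log\frac1{4\alpha\theta^2}\Big\rceil .$$

For $\eta=1/(4L)$ and $\Delta_\Phi\ge\epsilon B$, these are the parameters of [S] up to rounding, with $r_0$ its perturbation radius.

**Inner parameters.** Put $\Delta_y=\max\{\Phi(x_{\rm in})-f(x_{\rm in},y_{\rm in}),\,1200G^2/L\}$ and $L_y=l_{y,0}+2l_{y,1}G_y$. Take $G_y$ large enough that

$$G_y^2\ge8L_y\Delta_y. \tag{2}$$

Write $\nu(D)=2\sqrt{\Delta_y/\mu}\,e^{-D/(2\sqrt\kappa)}$. Let $D$ be the least integer with $D\ge3\sqrt\kappa$ and $\nu(D)\le\min\{R_l,\sigma/(3L)\}$. The accuracy $\sigma$ is given by one of two schedules.

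- **Schedule A** (the algorithm of [S]). Take $\sigma=\rho r_0^2/4$, $r=r_0$ and $\hat D=D$.
- **Schedule B.** Take $\sigma=\epsilon/C_0$ and $r=r_0/(C_0D^2)$. Let $\hat D\ge D$ be least with $\nu(\hat D)\le r^2$, and start every query of Step 3 from $\hat y$. Here $C_0\ge30$ is a sufficiently large constant, independent of $n,\epsilon,\delta$.

In both cases $\sigma\le\epsilon/30\le G$.

**Theorem 4.3.** *Under Assumption 4.1 and either schedule, with probability at least $1-\delta$, one of the first $T=9N(K+\mathscr T)$ iterates $x$ of ANCGDA satisfies*

$$\|\nabla\Phi(x)\|\le10\epsilon,\qquad\lambda_{\min}(\nabla^2\Phi(x))\ge-1600\sqrt{\rho\epsilon}. \tag{3}$$

*For $\eta=1/(4L)$ and $\Delta_\Phi\ge\epsilon B$,*

$$T=\mathcal O\Big(\frac{\Delta_\Phi L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\log\frac{nL\Delta_\Phi}{\delta\epsilon^2}\Big).$$

*The $T$ iterations use $\mathcal O(DT)$ gradients of $f$. Suppressing problem constants inside logarithms, $D=\mathcal O(\sqrt\kappa\log\frac n{\epsilon\delta})$ under Schedule A, and $D=\mathcal O(\sqrt\kappa\log\frac1\epsilon)$ under Schedule B.*

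**Comparison with the printed theorem.** The bound on $T$ is that of [S, (79) and (133)], where the logarithm is abbreviated to $\log n$. We do not need the third restriction on $\epsilon$ imposed there.

Our curvature constant is larger than the one targeted in [S], chiefly because we keep the unsigned jump. Definition 3.3 permits this. Running with $\epsilon/1600^2$ gives the thresholds $\epsilon$ and $-\sqrt{\rho\epsilon}$ at a constant-factor cost.

The two substantive corrections concern the inner loop, and Appendix F gives a counterexample for each. First, [S, (23)] bounds $G_y$ from below using only the first query, and we require (2). Second, the printed algorithm can fail when $D$ is independent of $n$. Schedule A retains that algorithm, and Schedule B retains that order of $D$.

### 4.4 Proof Sketch

We state the lemmas here and prove them in Appendices A–D. Appendix E assembles the theorem.

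Call a convex set *$j$-regular*, for $j\ge1$, if $\|\nabla\Phi\|\le2jG$ on it. By Lemma 4.2, $\nabla\Phi$ is $jL$-Lipschitz and $\nabla^2\Phi$ is $j\rho$-Lipschitz on such a set. Lemma A.1 gives

$$\begin{aligned}\Phi(x)-\Phi^*\le F&\ \Longrightarrow\ \mathcal B(x,3R)\text{ is 3-regular},\\ \Phi(x)-\Phi^*\le\tfrac65F&\ \Longrightarrow\ \mathcal B(x,2R)\text{ is 2-regular}.\end{aligned} \tag{4}$$

#### 4.4.1 Control for Hypergradient Estimation

Each query at $z$, except the first, starts from the output of a query at an earlier point $z^-$. Call it *safe* if the segment $[z^-,z]$ is 3-regular and has length at most $6R$. The first query is safe by convention.

**Lemma 4.4.** *As long as all queries are safe, their outputs satisfy $\|y-y^*(z)\|\le\nu(D)$ and $\|g(z)-\nabla\Phi(z)\|\le\sigma$. In Step 2, the first bound holds with $\nu(\hat D)$.*

**Lemma 4.5.** *Suppose that $\mathcal B(\hat z,r)$ is 3-regular and all queries through Step 3 are safe. There is a symmetric matrix $J$, independent of $\xi$, such that every query $\hat z+w$ of Step 3 satisfies*

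$$\|J-\nabla^2\Phi(\hat z)\|\le\sqrt{\rho\epsilon},\qquad\|g(\hat z+w)-\zeta-Jw\|\le2\rho r_0r. \tag{5}$$

The variable $y$ plays no further role.

#### 4.4.2 Monotonic Descent

Replacing $f(u)$ by $\eta B^{-2}f(Bu)$ only changes the units of the algorithm. In the rest of this section and in Appendices C–E, we may therefore assume

$$\eta=B=1,\qquad\rho=\epsilon=\theta^2,\qquad4\theta^2\le L\le\tfrac14,\qquad R\ge\tfrac12,\qquad\sigma\le\tfrac{\theta^2}{30}. \tag{6}$$

In particular, $\theta\le\frac14$, $1\le K\theta\le\frac54$ and $\frac12\theta^2\le F\le\frac18R^2$.

Call a round *good* if its starting point $x_0$ has $\Phi(x_0)\le\Phi(x_{\rm in})$ and all queries up to and including the one at $x_0$ are safe.

**Lemma 4.6.** *In a good round, the queries of Step 1 are safe. If the round restarts, it lowers $\Phi$ by at least $\theta^2/8$, and the next round is good.*

**Lemma 4.7.** *Suppose a good round starting at $x_0$ reaches Step 2. Then $\mathcal B(\hat z,\frac14)$ is 3-regular, the remaining queries and the first query of the next round are safe, and*

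$$\|\nabla\Phi(\hat z)\|\le9.5\,\theta^2,\qquad\Phi(\hat z)\le\Phi(x_0)+9\theta^2.$$

#### 4.4.3 Escape Saddle Point

**Lemma 4.8.** *Suppose a good round reaches Step 2 with $\lambda_{\min}(\nabla^2\Phi(\hat z))\le-1590\,\theta^2$. With probability at least $1-2\delta_0$ over $\xi$,*

$$\hat e^\top\nabla^2\Phi(\hat z)\,\hat e\le-384\,\theta^2.$$

Curvature of this size pays both for the increase at $\hat z$ and for a jump of the wrong sign.

## 5 Conclusion

The outer analysis of ANCGDA rests on two algebraic facts: the factorization (9) and the identity (12). Generalized smoothness adds a short induction, since the potential already confines the iterates. The minimax structure enters only through Lemmas 4.2, 4.4 and 4.5. The last of these explains why a single $\log n$ suffices: a truncated inner solve from a fixed anchor perturbs the Hessian by a fixed symmetric matrix, up to a negligible remainder.

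## References

[S] Anonymous. Finding second-order stationary points for generalized-smooth nonconvex minimax optimization via gradient-based algorithm. Manuscript under double-blind review. Gao & Liu (2026) attribute ANCGDA to Zhu et al.

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

Z. Allen-Zhu and Y. Li. Neon2: Finding local minima via first-order oracles. *NeurIPS*, 2018.

D. Y. Cao, A. Y. Chen, K. Sridharan, and B. Tang. Efficiently escaping saddle points under generalized smoothness via self-bounding regularity. arXiv:2503.04712, 2025.

A. d'Aspremont, D. Scieur, and A. Taylor. Acceleration methods. arXiv:2101.09545, 2021.

Y. Gao and Y. Liu. An efficient stochastic first-order algorithm for nonconvex–strongly concave minimax optimization beyond Lipschitz smoothness. arXiv:2603.04940, 2026.

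M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NeurIPS*, 2014.

J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, and I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.

C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.

H. Li, J. Qian, Y. Tian, A. Rakhlin, and A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. *NeurIPS*, 2023.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *ICML*, 2022.

T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

L. Luo, Y. Li, and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. *NeurIPS*, 2022.

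N. Marumo and A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. arXiv:2212.06410, 2022.

N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. arXiv:2303.01073, 2023.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

K. Ushiyama and S. Sato. A restart-free accelerated algorithm for nonconvex minimization: Continuous- and discrete-time analysis. arXiv:2606.30050, 2026.

W. Xian, Z. Chen, and H. Huang. Delving into the convergence of generalized smooth minimax optimization. *ICML*, 2024.

Y. Xu, R. Jin, and T. Yang. First-order stochastic algorithms for escaping from saddle points in almost linear time. *NeurIPS*, 2018.

H. Yang, L. Luo, C. J. Li, M. I. Jordan, and M. Fazel. Accelerating inexact hypergradient descent for bilevel optimization. *OPT Workshop*, 2023.

C. Zhang and T. Li. Escape saddle points by a simple gradient-descent based algorithm. arXiv:2111.14069, 2021.

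J. Zhang, T. He, S. Sra, and A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. arXiv:1905.11881, 2019.

## A Technical Lemmas

The first lemma is a form of the localization estimates of Li et al. (2023).

**Lemma A.1.** *Let $h$ be $C^2$ with $\|\nabla^2h\|\le a+b\|\nabla h\|$, where $a,b\ge0$. Let $\Gamma,\Lambda>0$ satisfy $\Lambda\ge a+2b\Gamma$.*

1. *If $\|\nabla h(x)\|\le\Gamma$ and $j\ge1$, then $\|\nabla h\|\le2\Gamma e^{(j-1)/2}$ on $\mathcal B(x,j\Gamma/\Lambda)$.*
2. *If $h(x)-\inf h\le\Gamma^2/(2\Lambda)$, then $\|\nabla h(x)\|\le\Gamma$.*

*Proof.* Along a unit-speed ray, $s=\|\nabla h\|$ satisfies $s'\le\Lambda\max\{1,s/(2\Gamma)\}$ almost everywhere. So $s$ needs time at least $\Gamma/\Lambda$ to reach $2\Gamma$. Above that level, $\log s$ grows at rate at most $\Lambda/(2\Gamma)$. This proves part 1.

Suppose $\|\nabla h(x)\|=c\Gamma$ with $c>1$. Part 1 for the pair $(c\Gamma,c\Lambda)$ gives $\|\nabla^2h\|\le c\Lambda$ on $\mathcal B(x,\Gamma/\Lambda)$. A step of length $\Gamma/\Lambda$ against the gradient then lowers $h$ by at least $c\Gamma^2/(2\Lambda)$. This proves part 2. ∎

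The pairs $(G,L)$ and $(\frac65G,\frac65L)$ give (4), since $e<3$ and $\frac65\sqrt e<2$.

**Lemma A.2** (trapezoidal rule). *If $\nabla^2\Phi$ is $\varrho$-Lipschitz on $[x,x+p]$, then*

$$\Phi(x+p)-\Phi(x)\le\tfrac12\langle\nabla\Phi(x)+\nabla\Phi(x+p),p\rangle+\tfrac\varrho{12}\|p\|^3. \tag{7}$$

*Proof.* Put $\varphi(t)=\Phi(x+tp)$. The left side minus the inner-product term equals $\int_0^1(\frac12-t)(\varphi''(t)-\varphi''(\frac12))\,dt$. This is at most $\varrho\|p\|^3\int_0^1(t-\frac12)^2dt$. ∎

**Lemma A.3.** *Let $0\le\beta<1$, let $A$ be symmetric with spectrum in $[0,2]$, and suppose*

$$X_{k+1}=A\big((1+\beta)X_k-\beta X_{k-1}\big)+e_k. \tag{8}$$

*For each eigenvalue $a$, let $\omega_a,\omega_a'$ be the roots of $\chi_a(t)=t^2-a((1+\beta)t-\beta)$, with $|\omega'_a|\le|\omega_a|$. If $a\le1$, both have modulus at most 1. If $a>1$, then $0\le\omega_a'\le\beta$ and $1<\omega_a\le4$.*

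*Let $\Omega,\Omega'$ act on the complexified $a$-eigenspace as $\omega_a,\omega'_a$. Then*

$$X_{k+1}-\Omega X_k=\Omega'(X_k-\Omega X_{k-1})+e_k, \tag{9}$$

*and the same holds with $\Omega$ and $\Omega'$ exchanged.*

*Proof.* The roots have sum $a(1+\beta)\le4$ and product $a\beta$. This gives (9) and shows that real roots are nonnegative.

Let $a\le1$. Nonreal roots have modulus $\sqrt{a\beta}<1$. Real roots are at most 1, because $\chi_a(1)=1-a\ge0$ and their product is less than 1. For $a>1$, use $\chi_a(\beta)=\beta^2(1-a)\le0$ and $\chi_a(1)<0$. ∎

### A.1 Proof of Lemma 4.2

At $u=(x,y^*(x))$ we have $\nabla_yf(u)=0$, so $\|\nabla^2_{yx}f(u)\|\le l_{y,0}$. By the implicit function theorem, $y^*$ is $C^1$ with derivative $-(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$. Hence $x\mapsto u$ is $c_y$-Lipschitz. Since $\nabla\Phi(x)=\nabla_xf(u)$, the first bound follows.

The Hessian of $\Phi$ is the Schur complement $\nabla^2_{xx}f-\nabla^2_{xy}f(\nabla^2_{yy}f)^{-1}\nabla^2_{yx}f$ at $u$, as in Luo et al. (2022). So for unit vectors $w$,

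$$w^\top\nabla^2\Phi(x)w=\max_{\|v\|\le M/\mu}(w,v)^\top\nabla^2f(u)(w,v).$$

Replace $u$ by $u'=(x',y^*(x'))$. By Definition 3.2, each value being maximized changes by at most

$$\big(\rho_{x,0}+\rho_{x,1}\|\nabla\Phi(x)\|+2\rho_{xy,0}M/\mu+\rho_{y,0}M^2/\mu^2\big)\|u-u'\|.$$

The same bound therefore holds for the maximum. ∎

## B Proof of Section 4.4.1

The next lemma localizes the classical analysis of AGD (Nesterov, 2004; d'Aspremont et al., 2021), using the Hamiltonian of Jin et al. (2018).

**Lemma B.1.** *Let $h$ be $C^2$ and $\mu$-strongly convex, with $\min h=0$ and $\|\nabla^2h\|\le l_{y,0}+l_{y,1}\|\nabla h\|$. If $h(y^0)\le\Delta_y$, then AGD satisfies $h(y^i)\le2e^{-i/\sqrt\kappa}h(y^0)$ for all $i$.*

*Proof.* Put the minimizer at the origin. Suppose that $H_i=h(y^i)+\frac{L_y}2\|y^i-y^{i-1}\|^2$ is at most $G_y^2/(8L_y)$. This holds for $i=0$ by (2).

Lemma A.1 for $(G_y/2,L_y)$ gives $\|\nabla h(\tilde y^i)\|\le G_y$. Applied for $(G_y,L_y)$, it then gives $\|\nabla^2h\|\le L_y$ on $[\tilde y^i,y^{i+1}]$. Thus $h(y^{i+1})\le h(\tilde y^i)-\|\nabla h(\tilde y^i)\|^2/(2L_y)$. Combining this with strong convexity, we get for every $w$

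$$h(y^{i+1})+\tfrac{L_y}2\|y^{i+1}-w\|^2\le h(w)+\tfrac{L_y-\mu}2\|\tilde y^i-w\|^2. \tag{10}$$

Taking $w=y^i$ gives $H_{i+1}\le H_i$. So (10) holds for all $i$.

Now put $q=\kappa^{-1/2}$ and $s_i=y^i-(1-q)y^{i-1}$, and take $w=(1-q)y^i$. Then $\tilde y^i-w=(s_i+q\cdot qy^i)/(1+q)$. Convexity of $\|\cdot\|^2$ and strong convexity of $h$ give

$$\tfrac{L_y-\mu}2\|\tilde y^i-w\|^2\le(1-q)\big(\tfrac{L_y}2\|s_i\|^2+\tfrac{\mu q}2\|y^i\|^2\big),\qquad h(w)\le(1-q)\big(h(y^i)-\tfrac{\mu q}2\|y^i\|^2\big).$$

By (10), $h(y^i)+\frac{L_y}2\|s_i\|^2$ contracts by the factor $1-q$. Its initial value is $h(y^0)+\frac\mu2\|y^0\|^2\le2h(y^0)$. ∎

### B.1 Proof of Lemma 4.4

Suppose a safe query at $z$ starts with gap $\Phi(z)-f(z,y^0)\le\Delta_y$, as the first query does. By Lemma B.1, its output $y$ has gap at most $2e^{-3}\Delta_y\le\Delta_y/10$. It also satisfies $\|y-y^*(z)\|\le\nu(D)\le R_l$, with $\nu(\hat D)$ in Step 2. Definition 3.1 at $(z,y^*(z))$ gives

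$$\|g(z)-\nabla\Phi(z)\|\le(l_{x,0}+6l_{x,1}G)\,\nu(D)\le3L\nu(D)\le\sigma.$$

In particular, $\|\nabla_xf(z,y)\|\le7G$.

Now let a safe query at $z'$ start from this $y$. Apply Lemma A.1 to $f(\cdot,y)$ with $(7G,7L)$ and $j=6$. It bounds $\|\nabla_xf(\cdot,y)\|$ by $14e^{5/2}G\le171G$ on $[z,z']$, where also $\|\nabla\Phi\|\le6G$. The new starting gap is therefore at most $\Delta_y/10+177G\cdot6R\le\Delta_y$. The lemma follows by induction. ∎

### B.2 Proof of Lemma 4.5

Every query of Step 3 has $\|w\|\le r$.

*Schedule A.* Take $J=\nabla^2\Phi(\hat z)$. The error in (5) is at most $\frac32\rho r^2+2\sigma=2\rho r_0r$.

*Schedule B.* Here $C$ denotes constants independent of $n,\epsilon,\delta$ and $C_0$. Move the origin to $(\hat z,y^*(\hat z))$. Let $Q$ be the second-order Taylor polynomial of $f$ there, with Hessian blocks $Q_{xx},Q_{xy},Q_{yx},Q_{yy}$. Definition 3.2 gives $\|\nabla f(u)-\nabla Q(u)\|\le C\|u\|^2$ for $\|u\|\le R_\rho$. For large $C_0$, all distances $Cr$ below are less than $\min\{1,R_l,R_\rho\}$.

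Let $\bar y^i$ be the iterates of AGD on $-Q(w,\cdot)$ from 0. Then $\bar y^D=p(Q_{yy})Q_{yx}w$ for a polynomial $p$ independent of $w$. Hence

$$J=Q_{xx}+Q_{xy}\,p(Q_{yy})\,Q_{yx}$$

is symmetric. Replacing $\bar y^D$ by the exact maximizer $-Q_{yy}^{-1}Q_{yx}w$ turns $Jw$ into $\nabla^2\Phi(\hat z)w$. So Lemma B.1 gives

$$\|J-\nabla^2\Phi(\hat z)\|\le Ce^{-D/(2\sqrt\kappa)}\le C\epsilon/C_0.$$

The true iterates $y^i$ start at $\hat y$. Since $\|\hat y\|\le r^2$ and $\|y^*(w)\|\le Cr$, the starting gap is at most $Cr^2$. By Lemma B.1, all $y^i$ and $\tilde y^i$ have norm at most $Cr$.

It follows that $X_i=y^i-\bar y^i$ satisfies (8) with the inner momentum, with $A=I+Q_{yy}/L_y$, and with $X_{-1}=X_0=\hat y$ and $\|e_i\|\le Cr^2$. The spectrum of $A$ lies in $[0,1]$, so $\|\Omega\|,\|\Omega'\|\le1$. Summing (9) twice gives $\|X_D\|\le CD^2r^2$. Consequently

$$\|g(\hat z+w)-\zeta-Jw\|\le CD^2r^2=Cr_0r/C_0.$$

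Since $\epsilon\le L^2/(16\rho)$, both bounds in (5) hold for large $C_0$. ∎

## C Proof of Section 4.4.2

Write $g_k=g(z_k)$, so that $v_{k+1}=\beta v_k-g_k$. The potential is

$$E_k=\Phi(z_k)-\tfrac12\|g_k\|^2+\tfrac14\|v_{k+1}\|^2+\tfrac{\beta^3}4\|v_k\|^2.$$

### C.1 Proof of Lemma 4.6

We show by induction that every step $k$ of the epoch makes a safe query and satisfies

$$\Phi(x_{k+1})+\tfrac14\|v_{k+1}\|^2-\sigma^2\ \le\ E_k\ \le\ \Phi(x_0)-\frac\theta6\sum_{j\le k}\|v_j\|^2+\frac{5k\sigma^2}\theta. \tag{11}$$

Since $k\le1/\theta$, the two error terms total at most $\theta^2/150\le F/5$.

**Localization.** The earlier instances of (11) give $\Phi(x_k)-\Phi^*\le\frac65F$. They also give $\|v_j\|^2\le\frac{24}5F\le(0.8R)^2$ for $j\le k$. By (4), the ball $\mathcal B(x_k,2R)$ is 2-regular.

This ball contains $z_k$ and, if $k\ge1$, also $z_{k-1}=x_k-v_k+\beta v_{k-1}$. So the query at $z_k$ is safe, and $\|g_k\|\le4G+\sigma\le1.2R$. The ball therefore contains $x_{k+1}$ as well. On it, $\nabla\Phi$ is $\frac12$-Lipschitz and $\nabla^2\Phi$ is $2\theta^2$-Lipschitz.

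The left inequality in (11) now follows from

$$\Phi(x_{k+1})\le\Phi(z_k)-\tfrac34\|g_k\|^2+\sigma\|g_k\|\le\Phi(z_k)-\tfrac12\|g_k\|^2+\sigma^2.$$

**The identity.** We have $E_0=\Phi(x_0)-\frac14\|g_0\|^2$. For $k\ge1$, put

$$a=g_{k-1},\qquad s=g_{k-1}+g_k,\qquad v=v_k,\qquad p=z_k-z_{k-1}=\beta v-a.$$

Let $\mathcal E=4\Phi(z_k)-4\Phi(z_{k-1})-2\langle s,p\rangle$. Using $\beta v_{k-1}=v+a$ and expanding the squares,

$$\begin{aligned}
4(E_k-E_{k-1})&=\mathcal E+2\langle s,p\rangle-2\|g_k\|^2+2\|a\|^2+\|\beta v-g_k\|^2-(1-\beta^3)\|v\|^2-\beta\|v+a\|^2\\
&=\mathcal E-\|s\|^2-\theta(1+\beta)^2\|v\|^2+\theta\|a\|^2.
\end{aligned} \tag{12}$$

It remains to absorb $\mathcal E$ and $\theta\|a\|^2$. No restart has occurred, so $\|v_j\|\le1$ for $j\le k$. Hence $\|p\|=\|(1+\beta)v_k-\beta v_{k-1}\|\le3$. By (7) and Young's inequality,

$$\mathcal E\le\tfrac23\theta^2\|p\|^3+4\sigma\|p\|\le\tfrac34\theta\|p\|^2+\tfrac{16\sigma^2}\theta\le\tfrac32\theta(\|v\|^2+\|a\|^2)+\tfrac{16\sigma^2}\theta.$$

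The Lipschitz bound on the gradient gives

$$2\|a\|\le\|s\|+\|g_k-g_{k-1}\|\le\|s\|+\tfrac12(\|v\|+\|a\|)+2\sigma.$$

Thus $\|a\|\le\frac23(\|s\|+2\sigma)+\frac13\|v\|$, and by convexity $\|a\|^2\le\|s\|^2+8\sigma^2+\frac13\|v\|^2$.

Insert both bounds in (12), using $(1+\beta)^2\ge3$ and $\frac52\theta\le1$. This gives

$$4(E_k-E_{k-1})\le-\tfrac23\theta\|v\|^2+20\sigma^2/\theta,$$

which proves (11).

**Restart.** A restart after step $k$ implies $\sum_{j\le k+1}\|v_j\|^2>1/K\ge\frac45\theta$. By (11),

$$\Phi(x_{k+1})-\Phi(x_0)\le-\tfrac2{15}\theta^2+\tfrac1{150}\theta^2\le-\tfrac18\theta^2.$$

The query at $x_{k+1}$ is safe, because $z_k$ and $x_{k+1}$ lie in $\mathcal B(x_k,2R)$. ∎

### C.2 Proof of Lemma 4.7

No restart occurred, so $\sum_{j\le K}\|v_j\|^2\le1/K\le\theta$. Hence $\sum_j\|v_j\|\le1$ and $\|v_j\|\le\frac12$. It follows that

$$\|x_k-x_0\|\le1,\qquad\|z_k-x_0\|\le\tfrac32,\qquad\|\hat z-x_0\|\le\frac1m\sum_{0<k<m}(1+\|v_k\|)\le1.$$

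By (4), the ball $\mathcal B(x_0,\frac32)$ is 3-regular. It contains every $z_k$ of Step 1 and the ball $\mathcal B(\hat z,\frac14)$. This proves the claims about regularity and safety.

The choice of $m$ gives $1/m\le2\theta$ and $\|v_m\|^2\le1/(K\lfloor K/2\rfloor)\le4\theta^2$. Since $\hat z$ is the mean, $\frac1m\sum_{k<m}\|z_k-\hat z\|^2\le\frac94$.

**Gradient.** The sum $\sum_{k<m}g_k=-v_m-\theta\sum_{k<m}v_k$ has norm at most $3\theta$. Expand $\nabla\Phi(z_k)$ about $\hat z$ and average over $k<m$. The linear terms cancel, leaving

$$\|\nabla\Phi(\hat z)\|\le6\theta^2+\sigma+\tfrac{3\theta^2}2\cdot\tfrac94\le9.5\,\theta^2.$$

**Value.** Apply (7) from $z_k$ to $\hat z$. By (11), $\Phi(z_k)\le\Phi(x_0)+\frac12\|g_k\|^2+\theta^2/150$. Average over $k<m$. The terms containing $\nabla\Phi(\hat z)$ cancel, and $\|z_k-\hat z\|\le\frac52$. So

$$\Phi(\hat z)-\Phi(x_0)\le\frac1{2m}\sum_{k<m}\langle g_k,\hat z-x_{k+1}\rangle+\Big(\frac{\theta^2}{150}+\frac54\sigma+\frac{\theta^2}4\cdot\frac52\cdot\frac94\Big).$$

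The parenthesis is at most $2\theta^2$. Put $w_k=x_k-\hat z$, so that $\|w_k\|\le2$. Summation by parts shows that the sum equals

$$\sum_{k<m}\langle v_{k+1}-\beta v_k,w_{k+1}\rangle=\langle v_m,w_m\rangle+\theta\sum_{k<m}\langle v_k,w_k\rangle-\beta\sum_{k<m}\langle v_k,v_{k+1}\rangle\le4\theta+2\theta+\theta.$$

Since $1/(2m)\le\theta$, we obtain $\Phi(\hat z)-\Phi(x_0)\le9\theta^2$. ∎

## D Proof of Section 4.4.3

We prove Lemma 4.8. By Lemma 4.7, $\|\nabla^2\Phi(\hat z)\|\le\frac34$, so the hypothesis forces $\theta\le\frac1{40}$. Take $J$ from Lemma 4.5. Then $A=I-J$ has spectrum in $[0,2]$, and its top eigenvalue $a_*$ is at least $1+1589\theta^2$.

Let $u$ be a unit eigenvector for $a_*$. The density of $\langle u,\xi/r\rangle$ is at most the ratio of the volumes of the unit balls in dimensions $n-1$ and $n$. That ratio is at most $\sqrt{n/\pi}$. So $|\langle u,\xi/r\rangle|\ge\alpha$ with probability at least $1-2\delta_0$. We work on this event.

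In the units (6), the query error in (5) is at most $\gamma r$, where $\gamma=\alpha\theta^4/8$. From $\alpha\le\frac1{200}$, the definition of $\mathscr T$ and the inequality $\log t\le\sqrt t$, we get

$$e^{-\theta\mathscr T}\le(4\alpha\theta^2)^{16}\le\tfrac14\alpha\theta^3,\qquad3\gamma\mathscr T\le3\gamma\cdot\frac{17}{\theta\sqrt{4\alpha\theta^2}}\le\theta^2. \tag{13}$$

**Undoing the rescaling.** Write $(x_k-\hat z,\,z_k-\hat z)=(r/c_k)(X_k,Z_k)$, where $1/c_k$ is the product of the rescaling factors so far. Then $c_0=1$, and $c_k$ equals $\|Z_k\|$ or $c_{k-1}$. The vectors $X_k$ satisfy (8), with $X_{-1}=X_0=\xi/r$ and $\|e_k\|\le\gamma c_k$. The vector $\hat e$ is the direction of $X_{\mathscr T}$.

Put

$$\omega=1+32\theta,\qquad Y_k=\omega^{-k}X_k,\qquad W=\max\{1,\|Y_0\|,\dots,\|Y_{\mathscr T}\|\}.$$

Since $Z_k=(1+\beta)X_k-\beta X_{k-1}$, we have $\|e_k\|\le3\gamma W\omega^k$.

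To locate the roots of $\chi_a$, use

$$\chi_a(1+c\theta)=c(c+1)\theta^2-(a-1)\big(1+(1+\beta)c\theta\big).$$

Taking $c=39$ shows that $\omega_*:=\omega_{a_*}$ satisfies $\omega_*\ge\omega+7\theta\ge e^\theta\omega$. Taking $c=32$ shows that $|\omega_a|\ge\omega$ implies $a-1\ge1056\theta^2/2.6\ge400\theta^2$.

**The maximum $W$ is large.** By Lemma A.3, the scalars $p_k=\langle u,X_k-\omega'_{a_*}X_{k-1}\rangle$ satisfy $p_{k+1}=\omega_*p_k+\langle u,e_k\rangle$ and $|p_0|\ge\theta\alpha$. Solving for $p_0$ and using (13),

$$\theta\alpha\le\omega_*^{-\mathscr T}|p_{\mathscr T}|+\sum_{k<\mathscr T}\omega_*^{-k-1}\|e_k\|\le2We^{-\theta\mathscr T}+\frac{3\gamma W}{7\theta}\le\alpha\theta^3W.$$

Hence $W\ge\theta^{-2}>1$, and $W=\|Y_j\|$ for some $j$.

**The growth lies in negative curvature and persists.** Put $q_k=X_k-\Omega X_{k-1}$. Then $\|q_0\|\le5$ and $\|\Omega'\|\le1$, so (9) gives $\|q_k\|\le5+3\gamma W\omega^k/(32\theta)$. Thus

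$$Y_k=(\Omega/\omega)\,Y_{k-1}+\omega^{-k}q_k$$

is a power iteration whose total noise is

$$S=\sum_{k=1}^{\mathscr T}\omega^{-k}\|q_k\|\le\frac{5+3\gamma\mathscr TW}{32\theta}\le\frac6{32}\theta W.$$

Let $P$ be the orthogonal projection onto the eigenspaces with $|\omega_a|\ge\omega$. The map $\Omega/\omega$ does not increase norms on the kernel of $P$, and does not decrease them on its range. Therefore

$$\|(I-P)Y_k\|\le1+S\le\tfrac14\theta W\quad\text{for all }k,$$

$$\|PY_{\mathscr T}\|\ge\|PY_j\|-S\ge W-\tfrac12\theta W.$$

So $\|(I-P)\hat e\|\le\theta$. We have $J\preceq-400\theta^2I$ on the range of $P$, and $\|J\|\le1$. Together with (5), this gives

$$\hat e^\top\nabla^2\Phi(\hat z)\hat e\le\hat e^\top J\hat e+\theta^2\le-400\theta^2(1-\theta^2)+2\theta^2\le-384\theta^2.\qquad∎$$

## E Proof of Theorem 4.3

The first round is good. A good round starting at $x_0$ falls into one of three cases.

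1. It restarts. By Lemma 4.6, $\Phi$ drops by at least $\theta^2/8$ and the next round is good.
2. It reaches Step 2 with $\lambda_{\min}(\nabla^2\Phi(\hat z))>-1590\theta^2$. By Lemma 4.7 and $r\le\theta^2/16$, the iterate $\hat z+\xi$ satisfies (3).
3. It reaches Step 2 with $\lambda_{\min}(\nabla^2\Phi(\hat z))\le-1590\theta^2$. Except with conditional probability $2\delta_0$, Lemmas 4.7 and 4.8 and Taylor's formula give
$$\Phi(\hat z-\tfrac14\hat e)-\Phi(x_0)\le\Big(9+\frac{9.5}4-\frac{384}{32}+\frac3{6\cdot64}\Big)\theta^2\le-\frac{\theta^2}8 .$$
Again the next round is good.

At most $8N$ consecutive rounds can each lower $\Phi$ by $\theta^2/8$. So case 2 occurs within $\lfloor8N\rfloor+1\le9N$ rounds, except with probability $18N\delta_0\le\delta$. Each round has at most $K+\mathscr T$ iterations, which gives $T$.

The orders of $T$ and $D$ follow by substituting the parameters. Each iteration uses $D+1$ gradients, and Step 2 uses $\hat D+1$ once per curvature epoch. Under both schedules, $\hat D=\mathcal O(\sqrt\kappa\log\frac n{\epsilon\delta})=\mathcal O(D\mathscr T)$. The total is therefore $\mathcal O(DT)$. ∎

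## F Why the Inner Parameters Need Correction

Neither example is used in the proof.

**The first query does not determine $G_y$.** Let $h$ be smooth and even, with $1\le h''\le10$. Suppose $h''=1$ on $[-1,1]$ and $h''=10$ outside $[-2,2]$. Put

$$f(x,y)=a^2\cos(x/a)-h(y-x),\qquad x_{\rm in}=y_{\rm in}=0.$$

Assumption 4.1 holds with $\mu=1$, $l_{y,0}=\frac32$, $l_{y,1}=30$ and $R_l=\frac14$, and with $L$ independent of $a$. Every $G_y>0$ satisfies [S, (23)], so that condition allows $L_y\le2$.

For $|t|\ge5$ we have $|h'(t)|\ge6|t|$. An inner loop started with $|y-z|\ge5$ therefore diverges: the mismatch changes sign and at least doubles at each step. For large $a$, an accurate outer step from a point with $|\Phi'|\ge a/2$ creates such a start.

**The printed algorithm needs $D$ to grow with $n$.** Use superscripts for coordinates, and put

$$f(x,y)=\cos x^{(1)}-\tfrac12\big(y-cx^{(2)}\big)^2,\qquad x_{\rm in}=0,\qquad y_{\rm in}=1.$$

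Take $\mu=1$, $l_{y,1}=0$ and $L_y=l_{y,0}=1+c^2$. The smoothness constants are bounded uniformly in $n\ge2$ and $c\in(0,1]$. A query at $z$ multiplies the mismatch $y-cz^{(2)}$ by

$$q=(1+D\kappa^{-1/2})(1-\kappa^{-1/2})^D\in(0,c^2],$$

and $g^{(2)}$ is $c$ times the new mismatch.

Fix $\delta$ and a small $\epsilon$, then a sufficiently small $c$, then any $D=\hat D\ge1$. Use the printed warm starts and $r=r_0$, and let $n\to\infty$, so that $r\to0$. Suppose a round begins with a mismatch $b$ bounded away from zero, with $|b|\le1$ and $x^{(1)}=o(1)$.

In Step 1, $v_k^{(2)}=-\eta cqb\,(\beta^{k-1}+\mathcal O(q))$, so there is no restart. The last mismatch is $\mathcal O(c^2q^2b)$, whereas $c(z^{(2)}_{K-1}-\hat z^{(2)})$ has exact order $c^2qb$. Hence $\zeta^{(2)}$ stays bounded away from zero as $n\to\infty$.

In Step 3, query $k$ returns $g^{(2)}=q^k\zeta^{(2)}+\mathcal O(r)$. For $k\ge1$, the second coordinate of $g-\zeta$ is thus bounded away from zero, while the rest of the update is $\mathcal O(r)$. So $\hat e$ tends to the second coordinate axis. The next round begins with mismatch $\pm cB/4+o(1)$ and $x^{(1)}=o(1)$, and the argument repeats.

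Each round takes $\Omega(\log n)$ iterations, so $\mathcal O(\log n)$ iterations contain a bounded number of rounds. All their iterates have $\lambda_{\min}(\nabla^2\Phi)=-1+o(1)$, and none is second-order stationary.
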